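# A Short Proof of Near-Optimality for Dual-Price Algorithms in Dynamic Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaillet and Lu showed that two algorithms which learn dual prices are $1-O(\epsilon)$ competitive for online linear programming with large capacities, even if the number of customers is unknown. We give a short proof of both results, for the same algorithms and under the same capacity bounds, constants included. The proof compares the algorithm with one fixed offline solution on the customers of each pricing period. It needs only complementary slackness, Markov's inequality, and an elementary count. We then show that for customers with a single option the count can be dropped, and with it all dependence on the number of customers.

## 1 Introduction

In revenue management and in online advertising, a seller commits limited resources to customers before knowing who will come next. A common policy is to solve a linear program on the customers seen so far, and to use its dual solution as prices for later ones. This paper gives a simple explanation of why that policy works.

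We use the model of Jaillet and Lu [10]. There are $m$ resources with known capacities $b_i$, and $n$ customers, where $n$ is unknown. Customer $j$ arrives at time $t_j$ and reveals a set $O_j$ of at most $q$ options. Option $o$ has value $\pi_{jo}>0$ and consumes $\mathbf a_{jo}\in[0,1]^m$. The seller grants at most one option, at once and for good. The benchmark is the value $OPT$ of

$$
\begin{array}{lll}
\max & \sum_{j,o}\pi_{jo}x_{jo} & \\
s.t. & \sum_{j,o}a_{ijo}x_{jo}\le b_i, & \forall i\\
& \sum_{o}x_{jo}\le 1, & \forall j\\
& x_{jo}\ge 0, & \forall j,o.
\end{array}
\tag{1}
$$

Fix an optimal solution $\mathbf x^*$, and let $B=\min_i b_i$. An algorithm is $c$ competitive if its expected revenue is at least $c\cdot OPT$. We credit zero revenue to any run that would exceed a capacity, so our bounds hold however such runs are repaired. Two assumptions are taken from [10].

**Assumption 1.** *The times $t_j$ are independent and have a common, known, continuous distribution function $F$.*

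After replacing $t_j$ by $F(t_j)$, we may take the times to be uniform on $[0,1]$.

The *surplus* of option $o$ at prices $\mathbf p$ is $\pi_{jo}-\mathbf p\cdot\mathbf a_{jo}$. We regard rejection as an extra option with no value and no consumption. A customer is *tied* at $\mathbf p$ if two options attain her largest surplus.

**Assumption 2.** *At the dual prices computed from a sample, at most $m+1$ customers are tied, and they all belong to the sample.*

This is the form in which [10, Section 2] uses non-degeneracy. Appendix A checks that the random perturbation proposed there ensures it.

### 1.1 Our Techniques and Contributions

We prove Theorems 1 and 2 of [10], and keep their numbering. They state that the one-time algorithm OLA is $1-O(\epsilon)$ competitive if $B\ge 5m\ln(nq/\epsilon)/\epsilon^3$, and that the dynamic algorithm DPA is $1-O(\epsilon)$ competitive if $B\ge 10m\ln(nq/\epsilon)/\epsilon^2$. We do not treat the variants in Sections 4 and 5 of that paper.

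The existing analysis [2, 10] reaches the revenue of a period indirectly. It applies the current prices to past and new customers together, and shows that the result solves an auxiliary LP. It compares that LP with a sample LP, and subtracts the optimum of the previous sample LP to remove the past customers. These random optima must then be telescoped, bounded by a further duality argument, and conditioned on a good event.

None of these steps appears here. We show that, among the customers of one period, the algorithm uses at least as much of every priced resource as a slightly shrunken copy of $\mathbf x^*$ does. It also gives each of them at least as much surplus. Hence it collects at least as much value. Since $\mathbf x^*$ is fixed, its expected revenue in a period is just $OPT$ times the length of the period.

The probabilistic part shrinks as well. One inequality compares consumption in two time intervals directly. It replaces the separate tail estimates for overuse and underuse, and their case distinctions. From the earlier proofs we retain complementary slackness in the sample and a union bound over price vectors. Both theorems then follow from the same lemma by substituting parameters.

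For $q=1$ we also remove the union bound. In that case DPA needs only $B=\Omega\big(\ln(m/\epsilon)/\epsilon^2+m/\epsilon^{3/2}\big)$. We have not seen this bound for DPA in the literature.

### 1.2 Literature Review

Learning dual prices from a random sample, with a union bound over prices, goes back to Devanur and Hayes [4]. Feldman et al. [6] and Agrawal et al. [2] extend it to packing LPs. The latter introduce the doubling schedule, and their analysis is the closest to [10] and to ours. Gupta and Singla [9] survey the approach. For $q=1$, Molinaro and Ravi [13] remove the dependence on $n$ by modifying the algorithm and using a covering argument, under $B=\Omega(m^2\ln(m/\epsilon)/\epsilon^2)$.

Other algorithms need capacities only logarithmic in $m$. Kesselheim et al. [11] round a fresh primal solution at each arrival. Their proof estimates expected sample optima and uses Chernoff bounds for dependent variables. Agrawal and Devanur [1] and Gupta and Molinaro [8] combine no-regret learning with an estimate of $OPT$, and Ghuge et al. [7] use exponential prices. These results give no guarantee for OLA or DPA.

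Our tools have known origins. Adding up surplus inequalities is the argument of the first welfare theorem. It is used against an offline solution in the no-regret analyses, and related statements that near-full consumption implies near-optimal value appear in [13, Lemma 2.4] and [14, Lemma 2.2]. Lemma 1 is the classical induction for hyperplane arrangements. The mean-one product in Lemma 2 is the betting method for concentration; see [15]. Section 4 borrows the stopping-set idea of stochastic geometry [3, 12]. In a related spirit, Falsone et al. [5] apply scenario optimization to the dual of a resource-sharing LP.

**Organization:** Section 2 analyzes a single pricing period and deduces the theorem for OLA. Section 3 deduces the theorem for DPA. Section 4, which these proofs do not need, treats customers with one option.

## 2 One-Time Learning

We assume $\epsilon\le 1/25$ throughout. This loses nothing, since for larger $\epsilon$ the ratio $1-25\epsilon$ is trivial.

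Call $\mathbf x\ge \mathbf 0$ an *allocation* if $\sum_o x_{jo}\le1$ for every $j$; it may exceed the capacities. Let $\mathbf x(\mathbf p)$ be the allocation that rejects the customers tied at $\mathbf p$ and gives every other customer her option of largest surplus, possibly rejection. For $s,h\in(0,1)$, consider the sample LP

$$
\begin{array}{lll}
\max & \sum_{j:t_j\le s}\sum_o\pi_{jo}x_{jo} & \\
s.t. & \sum_{j:t_j\le s}\sum_o a_{ijo}x_{jo}\le (1-h)sb_i, & \forall i\\
& \mathbf x \text{ is an allocation.} &
\end{array}
\tag{2}
$$

Let $\hat{\mathbf p}(s,h)\ge\mathbf 0$ be the multipliers of the capacity constraints in an optimal dual solution.

---
**Algorithm 1** OLA [10]

1. Serve nobody during $[0,\epsilon]$.
2. During $(\epsilon,1]$, follow $\mathbf x(\hat{\mathbf p}(\epsilon,\epsilon))$.

---

For an allocation $\mathbf x$ and an interval $W\subseteq[0,1]$ of length $|W|>0$, define the *revenue* and the *consumption rates*

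$$
R(\mathbf x,W)=\sum_{j:t_j\in W}\sum_o\pi_{jo}x_{jo},
\qquad
\rho_i(\mathbf x,W)=\frac1{|W|\,b_i}\sum_{j:t_j\in W}\sum_o a_{ijo}x_{jo}.
$$

Rate $1$ is the pace that would exactly exhaust a resource over the whole horizon.

We begin by counting the allocations that prices can produce.

**Lemma 1.** *As $\mathbf p$ ranges over $\mathbb R^m$, $\mathbf x(\mathbf p)$ takes at most $(3nq^2)^m$ values.*

*Proof.* The allocation is determined by the signs ($+$, $0$ or $-$) of the differences between two surpluses of the same customer. These are at most $n\binom{q+1}2\le nq^2$ affine functions of $\mathbf p$. So it suffices to show that $H$ affine functions in dimension $d$ have at most $(2H+1)^d$ sign patterns.

This is clear if $H=0$ or $d=0$. Otherwise, each pattern of the first $H-1$ functions occupies a convex set. If the last function is constant, it splits none of these sets. If not, it splits only those that meet its zero hyperplane, each into at most three parts. By induction there are at most $(2H-1)^d+2(2H-1)^{d-1}\le(2H+1)^d$ patterns. □

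Next, a fixed allocation consumes at nearly the same rate in any two intervals, which may overlap.

**Lemma 2.** *Fix an allocation $\mathbf x$, a resource $i$, intervals $V$ and $W$, and $0<h\le1/5$. Let $\sigma=1/|V|+1/|W|$. Except with probability at most $2\exp\big(-5h^2b_i/(12\sigma)\big)$,*

$$
\rho_i(\mathbf x,V)\le1-h\quad\Longrightarrow\quad|\rho_i(\mathbf x,W)-\rho_i(\mathbf x,V)|\le h. \tag{3}
$$

*Proof.* Write $\rho_V,\rho_W$ for the two rates. If (3) fails, the smaller rate is at most $1-h$ and the larger exceeds it by more than $h$. By symmetry, it is enough to bound by $\exp(-5h^2b_i/(12\sigma))$ the probability that $\rho_V\le1-h$ and $d:=\rho_W-\rho_V>h$. Put

$$
X_j=\Big(\sum_o a_{ijo}x_{jo}\Big)\Big(\frac{\mathbb 1\{t_j\in W\}}{|W|}-\frac{\mathbb 1\{t_j\in V\}}{|V|}\Big),
\qquad \lambda=\frac{5h}{6\sigma},
\qquad M=\prod_j(1+\lambda X_j).
$$

The $X_j$ are independent with mean zero, and $|\lambda X_j|\le1/6$. Thus $M>0$ and $\mathbb E[M]=1$. On the event in question,

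$$
\sum_jX_j=b_id,\qquad
\sum_jX_j^2\le b_i\Big(\frac{\rho_W}{|W|}+\frac{\rho_V}{|V|}\Big)\le b_i\sigma(1-h+d)\le\frac{b_i\sigma d}{h}.
$$

For $u\ge-1/6$ we have $\ln(1+u)\ge u-\frac35u^2$, because the difference vanishes at $0$ and has derivative $u(1+6u)/(5+5u)$. On that event, therefore,

$$
\ln M\ge\lambda b_id\Big(1-\frac{3\lambda\sigma}{5h}\Big)=\frac{\lambda b_id}2\ge\frac{5h^2b_i}{12\sigma}.
$$

Markov's inequality finishes the proof. □

The next lemma gives feasibility and revenue for one pricing period together.

**Lemma 3.** *Let $V=[0,s]$ and $W=(s,s']$, where $0<s<s'\le1$. Let $0<h\le1/5$ and $\sigma=1/|V|+1/|W|$, and suppose that*

$$
h^2B/\sigma\ge\tfrac{24}5\,m\ln(nq/\epsilon). \tag{4}
$$

*Write $\hat{\mathbf p}=\hat{\mathbf p}(s,h)$ and $\mathbf x=\mathbf x(\hat{\mathbf p})$. With probability at least $1-8\epsilon^2$,*

$$
\rho_i(\mathbf x,W)\le1\ \text{ for all } i,\qquad\text{and}\qquad R(\mathbf x,W)\ge(1-4h)\,R(\mathbf x^*,W).
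$$

*Proof.* Let $\mathbf z=(1-4h)\mathbf x^*$. For each resource, apply Lemma 2 to every allocation of Lemma 1 with the intervals $V,W$. Apply it also to $\mathbf z$ with the intervals $[0,1],W$, for which $\sigma$ is smaller. This list of allocations does not depend on the arrival times. By (4), all the implications (3) hold except with probability at most

$$
2m\big((3nq^2)^m+1\big)\Big(\frac{\epsilon}{nq}\Big)^{2m}\le2m(4\epsilon^2)^m\le8\epsilon^2.
$$

Assume that they hold. The rest of the proof is deterministic.

By complementary slackness, an optimal solution of (2) gives the sample customers only options of largest surplus. So it agrees with $\mathbf x$ on the sample, apart from at most $m+1$ tied customers, whom $\mathbf x$ rejects. Its rate for resource $i$ on $V$ is at most $1-h$, with equality if $\hat p_i>0$. Since (4) gives $m+1\le h^2B/\sigma\le hsb_i$, we get

$$
\rho_i(\mathbf x,V)\le1-h\ \text{ for all }i,\qquad \rho_i(\mathbf x,V)\ge1-2h\ \text{ if }\hat p_i>0.
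$$

Also $\rho_i(\mathbf z,[0,1])\le1-4h$, because $\mathbf x^*$ is feasible for (1). By (3), passing to $W$ changes each of these rates by at most $h$:

$$
\rho_i(\mathbf x,W)\le1\ \text{ for all }i,\qquad
\rho_i(\mathbf x,W)\ge1-3h\ge\rho_i(\mathbf z,W)\ \text{ if }\hat p_i>0. \tag{5}
$$

No customer arriving in $W$ is tied, so each has at least as much surplus under $\mathbf x$ as under $\mathbf z$. Summing over these customers and using (5),

$$
R(\mathbf x,W)-R(\mathbf z,W)\ \ge\ |W|\sum_i\hat p_ib_i\big(\rho_i(\mathbf x,W)-\rho_i(\mathbf z,W)\big)\ \ge\ 0. \tag{6}
$$

□

OLA consists of a single such period.

**Theorem 1.** *OLA is $1-O(\epsilon)$ competitive whenever $B\ge5m\ln(nq/\epsilon)/\epsilon^3$. For $\epsilon\le1/25$, its ratio is at least $1-6\epsilon$.*

*Proof.* Take $s=h=\epsilon$ and $W=(\epsilon,1]$. Then $h^2B/\sigma=\epsilon^3(1-\epsilon)B$, so (4) holds. Except with probability $8\epsilon^2$, the run is feasible and earns at least $Q=(1-4\epsilon)R(\mathbf x^*,W)$. Since $Q\le OPT$ always, the expected revenue is at least

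$$
\mathbb E[Q]-8\epsilon^2OPT=\big((1-4\epsilon)(1-\epsilon)-8\epsilon^2\big)OPT\ge(1-6\epsilon)OPT.\qquad\square
$$

## 3 Dynamic Pricing Algorithm

DPA recomputes the prices each time the elapsed time doubles. Let $\epsilon=2^{-E}$ with $E$ an integer, so that $E\ge5$ under our standing assumption. Let $L=\{\epsilon,2\epsilon,\dots,1/2\}$. For $l\in L$, put $h_l=\epsilon/\sqrt l$ and $W_l=(l,2l]$.

---
**Algorithm 2** DPA [10]

1. Serve nobody during $[0,\epsilon]$.
2. For each $l\in L$, follow $\mathbf x(\hat{\mathbf p}(l,h_l))$ during $W_l$.

---

**Theorem 2.** *DPA is $1-O(\epsilon)$ competitive whenever $B\ge10m\ln(nq/\epsilon)/\epsilon^2$. For $\epsilon\le1/25$, its ratio is at least $1-12\epsilon$.*

*Proof.* In period $W_l$ we have $h_l\le\sqrt\epsilon\le1/5$ and $\sigma=2/l$. Thus $h_l^2B/\sigma=\epsilon^2B/2$, and (4) holds. The conclusion of Lemma 3 then holds in all $E$ periods, except with probability at most $8E\epsilon^2\le\frac54\epsilon$. In that case the run uses at most $\sum_{l\in L}lb_i\le b_i$ of resource $i$, and it earns at least

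$$
Q=\sum_{l\in L}(1-4h_l)\,R(\mathbf x^*,W_l).
$$

We always have $Q\le OPT$, and $\mathbb E[R(\mathbf x^*,W_l)]=l\cdot OPT$. Moreover, $\sum_{l\in L}l=1-\epsilon$ and $\sum_{l\in L}\sqrt l\le1+\sqrt2$. So the expected revenue is at least

$$
\mathbb E[Q]-\tfrac54\epsilon\,OPT\ge\Big(1-\epsilon-4(1+\sqrt2)\epsilon-\tfrac54\epsilon\Big)OPT\ge(1-12\epsilon)OPT.\qquad\square
$$

## 4 Single-Option Customers

The number $n$ entered the analysis only through Lemma 1. When $q=1$, that lemma can be avoided, because the product $M$ has mean one even for the learned allocation.

Drop the index $o$. The optimal dual prices of (2) are the minimizers over $\mathbf p\ge\mathbf 0$ of the convex function

$$
f(\mathbf p)=(1-h)s\,\mathbf b\cdot\mathbf p+\sum_{j:t_j\le s}\max\{0,\pi_j-\mathbf p\cdot\mathbf a_j\}.
$$

If there are several, let $\hat{\mathbf p}$ be the one of least Euclidean norm. Let $\bar{\mathbf x}(\mathbf p)$ accept exactly the customers in $K(\mathbf p)=\{j:\pi_j\ge\mathbf p\cdot\mathbf a_j\}$. It differs from $\mathbf x(\mathbf p)$ only in accepting tied customers.

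**Lemma 4.** *For any choice of its parameters, Lemma 2 also holds for the random allocation $\bar{\mathbf x}(\hat{\mathbf p})$.*

*Proof.* Write $M(\mathbf x)$ for the product in the proof of Lemma 2. That proof needed $\mathbf x$ to be fixed only to obtain $\mathbb E[M(\mathbf x)]=1$.

Fix one of the finitely many possible values $\mathbf p$ of $\hat{\mathbf p}$. By convexity, whether $\mathbf p$ is the least-norm minimizer depends only on the values of $f$ near $\mathbf p$. Customers outside $K(\mathbf p)$ contribute nothing to those values. So the event $\{\hat{\mathbf p}=\mathbf p\}$ depends only on the arrival times of the customers in $K(\mathbf p)$, as does $M(\bar{\mathbf x}(\mathbf p))$.

Let $\mathbf e$ be the allocation that accepts everyone. Then $M(\mathbf e)$ equals $M(\bar{\mathbf x}(\mathbf p))$ times the factors of the customers outside $K(\mathbf p)$. These factors are independent of each other and of the times in $K(\mathbf p)$, and each has mean one. Hence

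$$
\mathbb E\big[\mathbb 1\{\hat{\mathbf p}=\mathbf p\}\,M(\bar{\mathbf x}(\mathbf p))\big]=\mathbb E\big[\mathbb 1\{\hat{\mathbf p}=\mathbf p\}\,M(\mathbf e)\big].
$$

Summing over $\mathbf p$ gives $\mathbb E[M(\bar{\mathbf x}(\hat{\mathbf p}))]=\mathbb E[M(\mathbf e)]=1$. □

**Theorem 3.** *Let $q=1$ and $\epsilon=2^{-E}\le1/25$. With least-norm dual prices, DPA is $1-12\epsilon$ competitive whenever*

$$
B\ge\max\big\{40\ln(m/\epsilon)/\epsilon^2,\ 2(m+1)/\epsilon^{3/2}\big\}.
$$

*Proof.* Fix $l\in L$, and write $h=h_l$, $V=[0,l]$, $W=W_l$ and $\bar{\mathbf x}=\bar{\mathbf x}(\hat{\mathbf p}(l,h))$. On the sample, $\bar{\mathbf x}$ is obtained from an optimal solution of (2) by accepting the tied customers in full. Since $m+1\le hlB/2$, we have $\rho_i(\bar{\mathbf x},V)\le1-h/2$ for all $i$, and $\rho_i(\bar{\mathbf x},V)\ge1-h$ if $\hat p_i>0$.

For each resource, apply Lemma 4 to the intervals $V,W$ with tolerance $h/2$. Apply Lemma 2 to $\mathbf z=(1-4h)\mathbf x^*$ as before. The total failure probability is at most $4m\exp(-5\epsilon^2B/96)\le4\epsilon^2$.

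Outside that event, (5) holds for $\bar{\mathbf x}$, which coincides with $\mathbf x(\hat{\mathbf p})$ on $W$ by Assumption 2. Then (6) gives the conclusion of Lemma 3 for this period. Adding up the periods as in Theorem 2 completes the proof. □

## A Non-Degeneracy

Jaillet and Lu phrase their assumption as general position of the points $(\pi_{jo},\mathbf a_{jo})$ and the origin. Their proofs then use the property stated in our Assumption 2. The theorems have to be read with that property, because general position alone is not enough.

For example, take $m=1$ and a single customer with options $(\pi,a)=(1,1/2)$ and $(1,1)$. These two points and the origin are not collinear. With a large capacity the learned price is $0$, so the customer is tied and is always rejected, although $OPT=1$.

The perturbation proposed in [10] does give the property. It multiplies each $\pi_{jo}$ by an independent uniform variable on $[1,1+\epsilon]$, which changes every revenue by a factor of at most $1+\epsilon$.

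**Lemma 5.** *Suppose that the dual solution is selected using only the sample. After the perturbation, Assumption 2 holds almost surely.*

*Proof.* Choose $m+1$ customers and two distinct options $o,o'$ for each, with rejection allowed. The $m+1$ differences $\pi_{jo}-\pi_{jo'}$ are independent and have densities. If some $\mathbf p$ ties all these pairs, the vector of differences lies in the image of the fixed linear map $\mathbf p\mapsto\big(\mathbf p\cdot(\mathbf a_{jo}-\mathbf a_{jo'})\big)_j$. This image is a proper subspace of $\mathbb R^{m+1}$, so the event has probability zero. There are finitely many choices, so almost surely no price vector ties more than $m$ customers.

Now condition on the arrival times and on the sample, which fixes $\hat{\mathbf p}$. For a customer outside the sample, each difference of two values still has a density. She is therefore tied at $\hat{\mathbf p}$ with probability zero. □
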